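\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof that Leximin Is PROP1 for Normalized\\ Additive Chores and at Most Four Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Liu proved that a leximin allocation of indivisible chores is PROP1 (proportional up to one item) and PO (Pareto-optimal) for 3 or 4 agents whose additive valuations are normalized to the same total. We give a shorter, self-contained proof. One count and one reallocation show that, among $n$ agents, an agent who holds $a\geq1$ chores of positive cost pays at most $\max\{n,a+1\}/a$ times her proportional share. Removing her costliest chore then gives the theorem. In the same setting, this bound shows that leximin is $\max\{1,n/4\}$-approximately PROP1 for every $n$, and we prove that this factor is tight. We also shorten the proofs of Chen and Liu's EFX results for goods and chores with identical, item-wise monotone valuations.
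\end{abstract}

\section{Introduction}
A group that divides indivisible tasks often cannot keep every member's burden within an equal share of the total. It can still protect its worst-off member as far as possible, then the next worst-off member, and so on. This rule is the leximin solution. \citet{CL} showed that, for 3 or 4 agents with normalized additive valuations, it leaves everyone within one chore of her proportional share. They also showed that it can fail to do so for 5 agents. In their proof the number four emerges at the end of a long calculation, which raises a question: is there a direct reason for the guarantee and for its threshold?

We give such a reason. Under leximin, an agent's cost is bounded in terms of the \emph{number} of chores she dislikes in her own bundle. This bound holds for any number of agents, and its proof does not involve PROP1. The threshold then comes from the inequality $4(a-1)\leq a^2$.

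\subsection{Related work}
Proportionality up to one item (PROP1) was introduced for goods by \citet{CFS}. For additive chores, PROP1 and Pareto-optimal (PO) allocations exist for any number of agents \citep{BS,AMS}. \citet{Mahara} proved that PO is even compatible with envy-freeness up to one chore. These results concern other allocations and do not establish the fairness of leximin. \citet{EPV} studied the related rules that minimize a $p$-mean of normalized costs. For the theorem of \citet{CL}, the original proof is the only earlier one we know of.

The operations in our proof are known. Letting every agent point to her favorite bundle and trading along a cycle is Gale's top trading cycle \citep{SS}. \citet{BSV} use such trades to prepare an agent to receive a new chore. \citet[Proposition~5]{FSVX} analyze leximin by moving a single chore. \citet{CL} use both an envy cycle and a single transfer. From them we also take the idea of counting the chores an agent dislikes and charging them to another agent's total cost.

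For identical monotone valuations over goods, \citet{PR} obtained envy-freeness up to any item (EFX) from a refinement of leximin. \citet{CL} extended this to combinations of goods and chores.

\subsection{Our contribution}
The original proof assumes that PROP1 fails and uses PO to find an agent who envies nobody. It selects two extremal chores and carries three slack parameters through a chain of estimates. It then averages over the remaining bundles to find a third agent who is envied after all.

We replace this chain with a bound on the cost of the whole bundle. The bound comes from a count that is valid for \emph{every} agent in \emph{every} allocation, followed by a single reallocation. Thus the fairness argument needs no prior appeal to PO, no distinguished non-envious or third agent, and no slack parameters.
\begin{itemize}
\item Section~\ref{sec:model} gives the definitions and the one property of the leximin order that we use.
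\item Section~\ref{sec:prop1} proves the theorem of Chen and Liu as the case $n\leq4$ of a guarantee for $n$ agents with normalized additive chores. It also shows that, in this setting, leximin guarantees proportionality up to $k$ chores exactly when $n\leq4k$.
\item Section~\ref{sec:efx} derives their two EFX theorems for identical, item-wise monotone valuations from the same property of the order.
\end{itemize}

\section{Model}
\label{sec:model}
There is a set $\mathcal N$ of $n\geq2$ agents and a finite set $\mathcal M$ of items. An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions $\mathcal M$ into possibly empty \emph{bundles}, and agent $i$ receives $A_i$. Her valuation is a function $v_i:2^{\mathcal M}\to\mathbb R$ with $v_i(\emptyset)=0$.

Valuations are \emph{item-wise monotone}: for each $i$, the items split into goods $G_i$, whose addition never lowers $v_i$, and chores $C_i$, whose addition never raises it. An instance has \emph{normalized additive chores} if every $v_i$ is additive and nonpositive, and $v_i(\mathcal M)=U$ for a common $U<0$. This is the setting of Theorem~1 of \citet{CL}. Individual chores may have value zero.

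\subsection{Fairness notions}
\begin{definition}[EFX]
An allocation $A$ is EFX if $v_i(A_i)<v_i(A_j)$ implies both $v_i(A_i)\geq v_i(A_j\setminus\{g\})$ for every $g\in A_j\cap G_i$ and $v_i(A_i)\geq v_i(A_j\cup\{c\})$ for every $c\in A_i\cap C_i$.
\end{definition}

We need proportionality only for chores, and we include its approximate version \citep{EPV}.

\begin{definition}[PROP$k$]
Let $\beta\geq1$ and let $k\geq1$ be an integer. An allocation $A$ of chores is $\beta$-PROP$k$ if each bundle $A_i$ has a subset $S$ of at most $k$ chores with $v_i(A_i\setminus S)\geq\beta\,v_i(\mathcal M)/n$. When $\beta=1$ we write PROP$k$.
\end{definition}

\begin{definition}[PO]
An allocation is PO if no other allocation raises some agent's utility while lowering nobody's.
\end{definition}

\subsection{The leximin solution}
Following \citet{CL}, give each agent $i$ a score $f_i(A_i)$. Scores are real numbers or lexicographically ordered tuples. List the $n$ scores of an allocation in nondecreasing order, and write $A\prec B$ if the list of $A$ is lexicographically smaller than that of $B$. A \emph{leximin allocation} is one that is maximal under $\prec$. The usual rule has $f_i=v_i$.

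We use the standard fact that raising the lowest score within a group, without affecting anyone else, is an improvement.

\begin{lemma}
\label{lem:group}
Let $A,B$ be allocations and let $K$ be a nonempty set of agents. Suppose that $f_j(B_j)=f_j(A_j)$ for all $j\notin K$, and that $\min_{j\in K}f_j(B_j)>\min_{j\in K}f_j(A_j)$. Then $A\prec B$.
\end{lemma}
\begin{proof}
Let $t=\min_{j\in K}f_j(A_j)$. The two lists have the same entries below $t$, and the list of $B$ has fewer entries equal to $t$.
\end{proof}

\section{PROP1 and PO for normalized additive chores}
\label{sec:prop1}
We work with the nonnegative costs $d_i=n\,v_i/U$. Every agent then has total cost $n$ and proportional share $1$. The scaling factor is common to all agents, so a higher utility means a lower cost even when different agents are compared.

\begin{theorem}
\label{thm:main}
For normalized additive chores and $f_i=v_i$, every leximin allocation $A$ is PO and $\max\{1,n/4\}$-PROP1. In particular, it is PROP1 and PO when $n\leq4$.
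\end{theorem}
\begin{proof}
A Pareto improvement would contradict Lemma~\ref{lem:group}, applied to the set of agents who gain. So $A$ is PO.

Fix an agent $i$. Let $P=\{c\in A_i:d_i(c)>0\}$ and $a=|P|$. We may assume $a\geq1$, since otherwise she pays nothing. We claim that
\begin{equation}
\label{eq:load}
d_i(A_i)\leq T:=\frac{\max\{n,a+1\}}{a}.
\end{equation}

\emph{The count.} Let every agent, including $i$, name her cheapest bundle among $A_1,\dots,A_n$ and her cheapest chore in $P$. Consider any agent, and let $x$ and $y$ be her costs for the bundle and the chore she named. Her total cost is $n$, so $0\leq x\leq1$. The $n-1$ bundles other than $A_i$ and the $a$ chores of $P$ are disjoint, so $(n-1)x+ay\leq n$. Hence
\[
a(x+y)\leq(1-x)\,n+x\,(a+1)\leq\max\{n,a+1\}.
\]
Every agent can therefore take both of her choices at a cost of at most $T$.

\emph{The reallocation.} Let every agent point to the owner of the bundle she named. The pointers contain a cycle $Z$, possibly a loop. Give each member of $Z$ the bundle she named. Then pick one member of $Z$ and also give her the chore she named, if she does not already hold it. Only agents in $K=Z\cup\{i\}$ are affected. The members of $Z$ now pay at most $T$, and if $i\notin Z$ then $i$ has lost a chore of $P$. If $d_i(A_i)>T$, everyone in $K$ would thus pay less than $d_i(A_i)$, contradicting Lemma~\ref{lem:group}. This proves \eqref{eq:load}.

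Agent $i$'s costliest chore in $A_i$ accounts for at least $1/a$ of her cost. Without it she pays at most
\[
\frac{a-1}{a}\,T=\max\left\{\frac{n(a-1)}{a^2},\ \frac{a^2-1}{a^2}\right\}\leq\max\left\{\frac n4,\ 1\right\},
\]
because $4(a-1)\leq a^2$.
\end{proof}

\subsection{Limitations of the leximin solution}
\citet{CL} gave an instance with five agents and seven chores in which leximin is not PROP1. Bound~\eqref{eq:load} determines the exact worst case for every $n$, even when several chores may be removed. Our example uses the same mechanism as theirs: one agent keeps several chores because any one of them would cost another agent more than all of them cost her.

\begin{theorem}
\label{thm:tight}
Consider normalized additive chores with $f_i=v_i$, and let $k\geq1$ be an integer. Every leximin allocation is $\max\{1,n/(4k)\}$-PROP$k$. If $1\leq\beta<n/(4k)$, there is an instance with $2k+1$ chores in which no leximin allocation is $\beta$-PROP$k$. In particular, leximin guarantees PROP$k$ if and only if $n\leq4k$.
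\end{theorem}
\begin{proof}
Keep the notation of the previous proof. If $a\leq k$, remove all of $P$. Otherwise remove the $k$ chores of $P$ that cost agent $i$ the most. By \eqref{eq:load} and $4k(a-k)\leq a^2$, her remaining cost is at most
\[
\frac{a-k}{a}\,T=\max\left\{\frac{n(a-k)}{a^2},\ \frac{(a+1)(a-k)}{a^2}\right\}\leq\max\left\{\frac n{4k},\ 1\right\}.
\]

For the lower bound, choose $\lambda$ with $\beta<\lambda<n/(4k)$ and use the costs in Table~\ref{tab:tight}. Giving the hard chores to agent~1 and the last chore to agent~2 results in a maximum cost of $2\lambda<n/(2k)$. Hence no leximin allocation gives a hard chore to anyone except agent~1. After any $k$ chores are removed, she still holds at least $k$ hard chores and pays at least $\lambda>\beta$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & each of $2k$ hard chores & the last chore\\
\midrule
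agent $1$ & $\lambda/k$ & $n-2\lambda$\\
agents $2,\dots,n$ & $n/(2k)$ & $0$\\
\bottomrule
\end{tabular}
\caption{Costs for the lower bound. Every agent has total cost $n$.}
\label{tab:tight}
\end{table}

\section{EFX for goods and chores with identical valuations}
\label{sec:efx}
Now let all agents share an item-wise monotone valuation $v$, not necessarily additive, with goods $G$ and chores $C$. The two theorems of this section are due to \citet{CL}. We use their transfers, which extend those of \citet{PR}. Lemma~\ref{lem:group} removes the need to track the agents' positions in the sorted lists.

\begin{theorem}
\label{thm:efx}
For identical, item-wise monotone valuations, every leximin allocation with respect to $f(S)=(v(S),|S\cap G|,-|S\cap C|)$ is EFX.
\end{theorem}
\begin{proof}
Gaining a good or losing a chore strictly raises $f$. Suppose that agent $i$ violates EFX towards $j\neq i$ in $A$. The witness is a good in $A_j$ or a chore in $A_i$. Move it to the other of these two bundles, and call the result $B$. Then $f(B_i)>f(A_i)$. The violation says that $v(B_j)>v(A_i)$, so also $f(B_j)>f(A_i)$. Lemma~\ref{lem:group} with $K=\{i,j\}$ gives $A\prec B$.
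\end{proof}

\subsection{Pareto-optimality}
The valuation $v$ has \emph{nonzero marginal utility} if adding a new good always strictly raises it and adding a new chore always strictly lowers it.

\begin{theorem}
For identical, item-wise monotone valuations with nonzero marginal utility, every leximin allocation with respect to $f=v$ is EFX and PO.
\end{theorem}
\begin{proof}
Gaining a good or losing a chore now strictly raises $v$ itself, so the proof of Theorem~\ref{thm:efx} applies with $f=v$. PO follows from Lemma~\ref{lem:group} as in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and future work}
For normalized additive chores, the PROP1 guarantee of leximin follows from one bound: an agent with $a\geq1$ chores of positive cost pays at most $\max\{n,a+1\}/a$ proportional shares. This bound accounts for the threshold of four agents and gives the exact approximation factor beyond it. Our count relies on all agents having the same share. It would be interesting to find its counterpart for agents with unequal obligations.

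\end{document}
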